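# Multi-Objective Causal Bandits: Intervention Complexity and the Price of Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to causal bandits discards every intervention that cannot be optimal and then learns on the rest. Elahi, Ghasemi and Kocaoglu (2026) identified the minimal such space for several rewards. We ask how many interventions a learner must actually perform to find the Pareto frontier when it observes only the rewards. First, we show that pruning can be exponentially harmful. On graphs with two rewards, binary variables, in-degree two and one confounder, every learner confined to the minimal space needs exponentially many interventions, whereas linearly many suffice outside it. Second, we answer the question for every graph with latent confounders, up to a factor of two in the exponent. We define a max–min width $\omega$ and prove that, for $K$-valued variables, the number of distinct interventions needed lies between $K^{\omega/2}$ and $K^{\omega}$, up to factors depending only on the graph. With one reward the exponent is exact and equals that of the pruned space, so the loss in the exponent is specific to multiple objectives. Third, we give a learner with polynomial sample complexity on graphs of bounded interface and any depth. Finally, we determine the exact exponent of $K$ in the long-horizon minimax regret of the constrained problem on every graph.

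## 1 Introduction

In a causal bandit, actions are interventions on a known causal graph (Lattimore et al., 2016). Lee and Bareinboim (2018) showed that the graph alone rules out most of them, since only the possibly optimal minimal intervention sets are needed to attain the optimum. Bhatija et al. (2025) carried this idea to several rewards. Elahi et al. (2026) corrected that extension and characterized the *possibly Pareto-optimal minimal intervention sets* (PPOMISs). They then ran bandit algorithms on the resulting $k$ arms, observing only the rewards.

These works prune in order to learn faster. However, $k$ can be exponential in the size of the graph, and minimality only says that each set is needed in some model. It leaves two questions open. How many interventions must be performed to find the frontier? Should they be chosen from the pruned space at all? Suboptimal actions can be informative in general structured bandits (Lattimore and Szepesvári, 2017). We show how the causal graph determines when this matters.

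The closest earlier results come from two directions. Yabe et al. (2018) and Sawarni et al. (2023) obtain polynomial simple-regret bounds on graphs of bounded in-degree, and the latter explore outside the target set. Both observe the intermediate variables. With a single observed output, the model is that of value injection queries. Angluin et al. (2008) study these for deterministic circuits with large alphabets. Angluin et al. (2009) learn Boolean probabilistic circuits of constant fan-in and logarithmic depth in polynomial time, and show that their method fails for larger alphabets. Those circuits have unknown wiring but no confounders. Malek et al. (2023) give a lower bound exponential in the number of parents of the reward. Our contributions are as follows.

- We prove that restricting exploration to PPOMISs can increase the number of interventions, and of samples, exponentially (Theorem 1).
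- For every graph, and every set of accessible variables containing the PPOMISs, we determine the number of distinct interventions needed, up to a factor of two in the exponent (Theorem 2). For one reward, pruning is optimal up to a factor depending only on the graph (Corollary 1).
- We learn the entire frontier from polynomially many samples whenever the graph has bounded interface (Theorem 3).
- We determine the long-horizon minimax regret of the constrained problem, up to logarithms and factors depending on the graph (Theorem 4).

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on $\mathbf V=\mathbf X\cup\mathbf Y$, and let $n=|\mathbf V|$. Each variable in $\mathbf X$ takes $K\ge2$ values. The rewards $Y_1,\dots,Y_d$ are binary, cannot be intervened on, and have no children. A structural causal model (SCM) *conforms* to $\mathcal G$ if each variable is a function of its parents and of independent exogenous variables, and two variables share an exogenous variable only when a bidirected edge joins them. A *c-component* is a connected component of the bidirected edges.

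In each round the learner chooses an intervention $a=do(\mathbf W=\mathbf x)$ and observes a fresh draw of the reward vector, whose mean is $\boldsymbol\mu(a)$. It observes nothing else. A *policy* is a distribution over interventions.

**Cones.** For $F\subseteq\mathbf V$, write $\partial F=\mathsf{pa}(F)\setminus F$. The *cone* $S_i(\mathbf W)$ consists of $Y_i$ and all vertices with a directed path to $Y_i$ that avoids $\mathbf W$. For a cone $D$ of $Y_i$, put
$$f_D(\mathbf x)=\mathbb E[Y_i\mid do(\partial D=\mathbf x)].$$
Since $\partial S_i(\mathbf W)\subseteq\mathbf W$, we have $\mu_i(do(\mathbf W=\mathbf x))=f_{S_i(\mathbf W)}(\mathbf x)$. Here and below, $f_D$ ignores coordinates outside $\partial D$.

A subset $D$ of a cone $S$ is *closed in $S$* if it contains every child and every bidirected neighbor in $S$ of each of its vertices. Unions and intersections of closed sets are closed. Nonempty closed sets are cones.

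**The minimal space.** We use the definitions of Elahi et al. (2026). A set $\mathbf W$ is a *minimal intervention set* (MIS) if $\mathbf W=\bigcup_i\partial S_i(\mathbf W)$; this is their graphical criterion. An MIS is a *PPOMIS* if, in some conforming SCM with finite domains, some randomized intervention on it is not weakly dominated by a randomized intervention on another MIS. The next lemma recasts their characterization in the form we need, and we include a proof.

**Lemma 1.**

(a) An MIS $\mathbf W$ is a PPOMIS if and only if the following holds. Whenever $\mathbf W'\supseteq\mathbf W$ and $S_i(\mathbf W')$ is closed in $S_i(\mathbf W)$ for all $i$, we have $S_i(\mathbf W')=S_i(\mathbf W)$ for all $i$.

(b) In every conforming SCM, each $\boldsymbol\mu(a)$ is a convex combination of mean vectors of interventions on PPOMISs.

Let $\mathcal S$ be the set of all cones $S_i(\mathbf W)$ with $\mathbf W$ a PPOMIS. Let $p$ be the size of the largest PPOMIS, so that the minimal space has $k\ge K^p$ arms.

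**Learning goals.** A learner *estimates the frontier to accuracy $\varepsilon$* if it outputs every coordinate of $\boldsymbol\mu(a)$ within $\varepsilon$, for every intervention $a$ on a PPOMIS. By Lemma 1(b), this approximates the whole policy-level frontier together with policies that attain it. A policy is *$\varepsilon$-optimal* if its *total reward* $\sum_i\mu_i$ is within $\varepsilon$ of the maximum. A frontier estimate yields a $2d\varepsilon$-optimal policy. Our upper bounds achieve the first goal, and our lower bounds hold already for the second.

## 3 Pruning Can Be Exponentially Harmful

For $m\ge2$, let $\mathcal G_m$ have the edges
$$X\leftrightarrow Y_1,\quad X\to Y_1,\quad X\to Y_2,\quad X\to Z_1\to\cdots\to Z_m\to Y_2,\quad A_j\to Z_j\ \ (j\le m).$$
Its PPOMISs are $\{X,Z_m\}$, $\{Z_m\}$ and $\{A_1,\dots,A_m\}$. None contains any of $Z_1,\dots,Z_{m-1}$. Each objective is easy alone: $Y_1$ has $K+1$ possibly optimal arms, and $Y_2$ has $K^2$.

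**Theorem 1.** The following hold on $\mathcal G_m$ for every $K\ge2$.

(a) A learner that never intervenes on $Z_1,\dots,Z_{m-1}$ needs at least $\frac23 2^m-2$ distinct interventions, in the worst case, to output a $\frac14$-optimal policy with probability $2/3$. Its worst-case regret in total reward is at least $T/4$ for every horizon $T\le2^{m-1}$.

(b) Without this restriction, in every conforming SCM, the frontier can be estimated to any accuracy with $O(mK^3)$ distinct interventions. It can also be estimated to accuracy $\varepsilon$ with $\widetilde O(m^4K^9/\varepsilon^2)$ samples.

The hard model hides a string $s\in\{0,1\}^m$. Let $U$ be a fair bit, and set $X=U$, $Y_1=\mathbb 1\{X=U\}$ and $Y_2=\mathbb 1\{Z_m=X\}$. Each $A_j$ is $0$ unless intervened on. The variable $Z_j$ copies its predecessor on the chain if $A_j=s_j$, and is a fresh fair bit otherwise.

The first objective requires leaving $X$ alone. The second then requires passing $X$ through the whole chain, which means setting $A=s$. A pruned learner can only guess $s$. A learner that also fixes $X$ and $Z_{j-1}$ can test $s_j$ directly, for $j=m,m-1,\dots$. These probes are never needed on the frontier, but they reveal it.

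## 4 Characterizing the Number of Interventions

The example suggests learning each $f_S$ by starting at the reward and releasing variables in stages. Let $D\subsetneq D'$ be closed in a cone $S$ of a reward $Y$, with $D\neq\emptyset$. Define the released set, its inputs, its outputs and the remaining border by
$$B=D'\setminus D,\qquad I=\partial B,\qquad O=B\cap\partial D,\qquad R=\partial D\setminus(I\cup O).$$
Then $\partial D'$ is the disjoint union of $I$ and $R$. With $Q(o\mid u)=P(O=o\mid do(I=u))$, we have
$$f_{D'}(u,r)=\sum_o Q(o\mid u)\,f_D(o,u,r).\tag{1}$$
For $D=\emptyset$ we set $B=D'$, $I=\partial D'$, $O=\{Y\}$, $R=\emptyset$ and $f_\emptyset(y)=y$, so that (1) still holds.

Let $H_D$ be the undirected graph on $(D\cup\partial D)\setminus\{Y\}$ in which two vertices are adjacent when both lie in $C\cup\mathsf{pa}(C)$ for some c-component $C$ of $\mathcal G[D]$. Let $\ell(D,D')$ be the maximum number of vertex-disjoint paths from $O$ to $R$ in $H_D-I$, with $\ell=0$ if $D=\emptyset$. Put
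$$\mathrm{cost}(D,D')=|I|+\ell(D,D').$$
The first term counts the inputs of the released mechanism. The second measures how much its visibility at the reward can depend on the rest of the border.

Let $\mathbf P\subseteq\mathbf X$ be the set of variables on which the learner may intervene, and assume that it contains every PPOMIS. Taking $\mathbf P=\mathbf X$ gives unrestricted exploration. Taking the union of the PPOMISs prunes every variable that the frontier never needs. A closed set $D$ is *admissible* if $\partial D\subseteq\mathbf P$. For $S\in\mathcal S$, the sets $\emptyset$ and $S$ are admissible, and so are unions of admissible sets.

**Definition 1.** The *probing width* is
$$\omega_{\mathbf P}(\mathcal G)=\max_{S\in\mathcal S}\ \max_{D\subsetneq S}\ \min_{D'\supsetneq D}\ \mathrm{cost}(D,D'),$$
where $D$ and $D'$ range over admissible closed subsets of $S$. Define $\omega^0_{\mathbf P}(\mathcal G)$ in the same way, with $|I|$ in place of the cost.

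**Theorem 2.** Fix $\mathcal G$ and $\mathbf P$, and write $\omega=\omega_{\mathbf P}(\mathcal G)$ and $\omega^0=\omega^0_{\mathbf P}(\mathcal G)$.

(a) For all $K,\varepsilon,\delta$, some learner estimates the frontier to accuracy $\varepsilon$, with probability $1-\delta$, using at most $n|\mathcal S|K^{\omega}$ distinct interventions.

(b) There is $c_{\mathcal G}>0$ such that, for every sufficiently large $K$, there is $\varepsilon_0>0$ with the following property. Suppose that in every conforming SCM a learner uses at most $N$ distinct interventions and outputs an $\varepsilon_0$-optimal policy with probability $2/3$. Then
$$N+2\ge c_{\mathcal G}K^{\omega/2}.$$
For accuracy $1/4$ in place of $\varepsilon_0$, we have $N+2\ge c_{\mathcal G}K^{\omega^0}$. Both bounds hold even if each intervention reveals the exact joint law of the rewards.

This gives a dichotomy. On a class of graphs, the number of interventions can be bounded by a function of the graph times a fixed polynomial in $K$, uniformly in the accuracy, *if and only if the probing width is bounded*. Choosing $D'=S$ shows that $\omega\le p$. The gap can be arbitrarily large: $\mathcal G_m$ has $\omega_{\mathbf X}\le3$ and $p=m$.

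The path term is essential. Replace $X$ and $Y_1$ in $\mathcal G_m$ by roots $X_1\leftrightarrow\cdots\leftrightarrow X_m$, with $X_j\to Z_j$ and $X_1\to Y_2$. Give each $X_j$ its own reward child, confounded with it. The resulting graph has $\omega^0_{\mathbf X}\le3$. It has $\omega_{\mathbf X}\ge m$, because the $X_j$ must be released together and are joined to the $A_j$ by $m$ disjoint edges of $H_D$.

For (a), a small cut makes the matrix in (1) have low rank, so a few columns determine the rest. For (b), parity checks erase the signal of every intervention that does not isolate a closed set. A single generic bilinear form then makes every informative closed set expensive at once. Finally, the other objectives penalize every probe, so the learner cannot use a probe as its answer.

**Corollary 1.** If $d=1$, then $\omega_{\mathbf P}=\omega^0_{\mathbf P}=p$ for every $\mathbf P$. Hence, for $p\ge1$ and large $K$, the number of interventions needed is $\Theta_{\mathcal G}(K^p)$, and trying every arm of the minimal space attains it.

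## 5 Learning the Frontier from Polynomially Many Samples

The learner of Theorem 2 uses few distinct interventions, but its errors compound from stage to stage, so it may repeat each one many times. We now avoid this compounding when the released sets have few inputs and outputs.

A *schedule* chooses, for each $S\in\mathcal S$, a chain $\emptyset=D_0\subsetneq\dots\subsetneq D_\tau=S$ of admissible closed sets. It has *interface* $w$ if $|I|+|O|\le w$ at every step. Let $L\le(2n+1)^w$ be the number of distinct pairs $(I,O)$ that occur.

There is a simple sufficient condition. For each reward, take the subgraph induced by it and its ancestors, and let bidirected edges be traversed both ways. Suppose every strongly connected component $B$ satisfies $|B\cup\mathsf{pa}(B)|\le w$. Then, for $\mathbf P=\mathbf X$, releasing the components of each cone in reverse topological order gives interface $w$.

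A *cell* is a triple $(I,O,u)$ from the schedule. A *candidate* $\theta$ assigns to each cell a distribution $\theta(\cdot\mid u)$ on the values of $O$. Using $\theta$ in place of $Q$ in (1) gives predictions $f_S^\theta$.

Equivalently, $\theta$ defines a simulated run. Start from $\mathbf x_\tau=\mathbf x$. Given $\mathbf x_j=(u,r)$, draw $o\sim\theta(\cdot\mid u)$ and let $\mathbf x_{j-1}$ be the restriction of $(o,u,r)$ to $\partial D_{j-1}$, with $\mathbf x_0=o$. Then $f_S^\theta(\mathbf x)=\mathbb E[\mathbf x_0]$.

> **Algorithm 1: Frontier estimation by randomized probes** (tolerance $\eta$)
>
> Let $\Theta$ be the set of all candidates. While some $\theta,\theta'\in\Theta$, $S$ and $\mathbf x$ satisfy $f_S^\theta(\mathbf x)-f_S^{\theta'}(\mathbf x)>\varepsilon$, do the following for both simulated runs from $\mathbf x$, every step $j$, and every input value $u$ of positive probability at that step.
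>
> 1. Let $\nu$ be the law of $r$ given $u$ at step $j$.
> 2. By playing randomized policies, estimate $g=\mathbb E_\nu f_{D_j}(u,r)$ and each $\phi(o)=\mathbb E_\nu f_{D_{j-1}}(o,u,r)$ within $\eta$.
> 3. Remove from $\Theta$ every $\vartheta$ with $|\hat g-\langle\vartheta(\cdot\mid u),\hat\phi\rangle|>2\eta$ in this cell.
>
> Return the predictions of any remaining candidate.

**Theorem 3.** Given a schedule of interface $w$, Algorithm 1 with a suitable $\eta$ estimates the frontier to accuracy $\varepsilon$, with probability $1-\delta$, from
$$\widetilde O\!\left(n^3LK^{3w}/\varepsilon^2\right)$$
samples. The hidden factor is polynomial in $\log(nLK^w/(\varepsilon\delta))$.

For fixed $w$, the bound is polynomial at any depth, and it does not depend on the number of PPOMISs or arms. We make no claim about running time.

## 6 Regret with Linear Constraints

In the constrained problem of Elahi et al. (2026), the benchmark $\pi^\star$ maximizes $\mathbf c^\top\boldsymbol\mu(\pi)$ subject to $\mathbf A\boldsymbol\mu(\pi)\ge\mathbf b$. All coefficients are nonnegative and the program is feasible. The regret is
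$$R_T=\sum_{t\le T}\max\left\{\big(\mathbf c^\top\boldsymbol\mu(\pi^\star)-\mathbf c^\top\boldsymbol\mu(\pi_t)\big)_+,\ \mathbf 1^\top[\mathbf b-\mathbf A\boldsymbol\mu(\pi_t)]_+\right\}.$$
With $\Lambda=\|\mathbf c\|_1+\mathbf 1^\top\mathbf A\mathbf 1$, they prove $\mathbb E R_T=\widetilde O(\Lambda\sqrt{kT})$. Let $\kappa=\max_{S\in\mathcal S}|\partial S|$, so that $\omega_{\mathbf P}\le\kappa\le p$.

**Theorem 4.**

(a) Some learner that plays only PPOMIS arms has $\mathbb ER_T=\widetilde O(\Lambda\sqrt{|\mathcal S|K^\kappa T})$.

(b) Given a schedule of interface $w$, some learner has $\mathbb ER_T=\widetilde O(\Lambda nL^{1/3}K^wT^{2/3})$.

(c) Suppose $\kappa\ge1$ and $q=\lfloor K/2^{dn}\rfloor\ge2$. With $\mathbf c=\mathbf 1$ and no constraints, every learner has, in some conforming SCM,
$$\mathbb ER_T\ge\tfrac1{32}\min\{T^{2/3},\sqrt{q^\kappa T}\}.$$

The long-horizon rate is therefore $\sqrt{K^\kappa T}$, up to logarithms, $\Lambda$ and factors depending on the graph. The improvement over $\sqrt{kT}$ can be exponential: for $d$ disjoint edges $X_i\to Y_i$, we have $k=K^d$ and $|\mathcal S|K^\kappa=dK$.

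For regret, pruning is thus harmless in the limit, but it can delay learning for exponentially long. On binary $\mathcal G_m$, pruned learners have linear regret up to horizon $2^{m-1}$, whereas probing gives $\widetilde O(m^{4/3}T^{2/3})$.

## 7 Conclusion

With several objectives, the interventions needed to attain the Pareto frontier differ from those needed to find it. One objective can force a variable to stay free, which exposes another objective to a long mechanism that only non-optimal probes can take apart. The probing width measures the resulting cost on every graph. We have not determined whether the factor of two in Theorem 2 can be removed. The sample complexity for graphs of bounded probing width and unbounded interface also remains open.

## References

- D. Angluin, J. Aspnes, J. Chen, L. Reyzin. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 2008.
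- D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, L. Reyzin. Learning acyclic probabilistic circuits using test paths. *JMLR*, 2009.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- S. Bhatija, P.-D. Zuercher, J. Thumm, T. Bohné. Multi-objective causal Bayesian optimization. *ICML*, 2025.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
- M. Q. Elahi, M. Ghasemi, M. Kocaoglu. Multi-objective causal bandits: minimal intervention space and policy-level learning. arXiv:2611.19634, 2026.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- F. Lattimore, T. Lattimore, M. Reid. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
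- S. Lee, E. Bareinboim. Structural causal bandits: where to intervene? *NeurIPS*, 2018.
- B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 1973.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
- G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- A. Malek, V. Aglietti, S. Chiappa. Additive causal bandits with unknown graph. *ICML*, 2023.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Sawarni, R. Madhavan, G. Sinha, S. Barman. Learning good interventions in causal graphs via covering. *UAI*, 2023.
- J. Tian, J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
- A. Yabe et al. Causal bandits with propagating inference. *ICML*, 2018.

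## A Technical Appendices

### A.1 Two tools for lower bounds

The first tool builds SCMs in which only closed sets carry a signal. It extends the parity constructions of Lee and Bareinboim (2018). Each variable in $\mathbf X$ holds some signs and a *payload* in a finite set $\Omega$. An intervention sets both. Otherwise the payload is drawn from a prescribed law, independently of all other payloads.

**Lemma 2.** Let $\mathbf W$ be an MIS with cones $S_j=S_j(\mathbf W)$, and let $K\ge2^{dn}|\Omega|$. For each $j$ and each c-component $C$ of $\mathcal G[S_j]$, let $g_{j,C}\in[-1,1]$ be a function of the payloads of $C\cup\mathsf{pa}(C)$. There is a conforming SCM with the following property.

Let $a$ intervene on $\mathbf W'$, and put $E_j=S_j(\mathbf W\cup\mathbf W')$. Given the payloads, the rewards are independent, and
$$\mathbb E[2Y_j-1\mid\text{payloads}]=\begin{cases}\pm\prod_{C\subseteq E_j}\lambda_C\,g_{j,C}&\text{if $E_j$ is closed in $S_j$,}\\0&\text{otherwise.}\end{cases}$$
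The sign depends only on $a$ and $j$, and is $+$ if $E_j=S_j$. The constants $\lambda_C\in(0,1]$ do not depend on the functions or on the payload laws. One may take $\lambda_C=1$ when $g_{j,C}$ is *local*, meaning a product of factors $g_v\in[-1,1]$, $v\in C$, each depending only on the payloads of $v$ and its parents.

*Proof.* We use separate signs and independent randomness for each $j$, which gives the conditional independence. Fix $j$.

*Step 1: realizing the factors.* We construct signs $\zeta_v$ such that $\prod_{v\in C}\zeta_v$ has conditional mean $\lambda_Cg_{j,C}$, independently across components. In the local case, which includes $|C|=1$, vertex $v$ draws $\zeta_v$ with mean $g_v$.

Otherwise, each bidirected edge in $C$ carries an independent uniform guess of all payloads of $C\cup\mathsf{pa}(C)$. A vertex *accepts* if the guesses on its edges coincide and agree with its own payload and those of its parents. A vertex that does not accept draws a fair sign. An accepting vertex sets $\zeta_v=1$, except for one designated vertex, which draws a sign with mean $g_{j,C}(\text{guess})$. Since $C$ is connected, all vertices accept exactly when all guesses are correct. This event has a constant probability $\lambda_C>0$.

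*Step 2: parity checks.* Give each edge $e$ of $\mathcal G[S_j]$ an independent fair sign $\xi_e$. For a bidirected edge it is shared exogenous noise. For a directed edge it is drawn and stored by the tail, and read by the head. Choose a spanning tree of $S_j$ directed toward $Y_j$. Each $v\in S_j$ computes
$$\sigma_v=\zeta_v\prod_{v'\to v\text{ in the tree}}\sigma_{v'}\prod_{e\ni v}\xi_e,$$
and $Y_j=(1+\sigma_{Y_j})/2$. A variable stores at most $n$ signs per reward, so $2^{dn}|\Omega|$ values suffice. Surplus values are read as one fixed value.

*Step 3: evaluation.* Let $F$ be the set of vertices whose tree path to $Y_j$ avoids $\mathbf W'$. Then $\sigma_{Y_j}$ is the product of three things: $\prod_{v\in F}\zeta_v$, some signs set by $a$, and the $\xi_e$ of the edges with exactly one endpoint in $F$.

If one such edge is bidirected, or has its tail outside $\mathbf W'$, its sign is fair and occurs once. The conditional mean is then zero. If there is no such edge, then $F$ is closed and $\partial F\cap S_j\subseteq\mathbf W'$. Hence $F=E_j$, and the product formula follows from Step 1.

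Conversely, if $E_j$ is closed, tree paths from $E_j$ stay in $E_j$, so $F=E_j$ and no such edge exists. If $E_j=S_j$, no sign set by $a$ enters the product. ∎

**Lemma 3.** Let $\mathcal M_s$ be SCMs indexed by a random secret $s$. Let $P_0(a)$ be reward laws that do not depend on $s$, and let $\alpha,\beta>0$. Suppose that:

1. for each intervention $a$ available to the learner, its reward law differs from $P_0(a)$ with probability at most $\alpha$;
2. every $\mathcal M_s$ has an intervention with total reward at least $d-\frac12+\frac\beta2$;
3. each fixed intervention has total reward above $d-\frac12$ with probability at most $\alpha$.

If, in every $\mathcal M_s$, a learner uses at most $N$ distinct interventions and outputs a $\beta/4$-optimal policy with probability $2/3$, then $N+2\ge2/(3\alpha)$. This holds even if it receives exact laws.

*Proof.* Exact laws allow samples to be simulated, so assume that the learner receives them. Fix its random seed and run it against $P_0$, stopping before any $(N+1)$st distinct intervention. This run does not depend on $s$. By condition 1, it coincides with the real run except with probability $N\alpha$.

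By condition 2, a $\beta/4$-optimal policy puts mass at least $1/2$ on interventions with total reward above $d-\frac12$. By condition 3 and Markov's inequality, a fixed output does so with probability at most $2\alpha$. Thus $2/3\le(N+2)\alpha$. ∎

### A.2 Proof of Equation (1) and Lemma 1

Since $D$ is closed, $B$ has no parent and no bidirected neighbor in $D$. Under $do(I=u,R=r)$, the values of $B$ are therefore functions of $u$ and of exogenous variables independent of those of $D$. Conditioning on $O$ gives (1).

Suppose an MIS $\mathbf W$ violates the condition in Lemma 1(a), with witness $\mathbf W'$. Put $D_i=S_i(\mathbf W')$ and $\mathbf W''=\bigcup_i\partial D_i$. Then $\mathbf W''$ is an MIS with cones $D_i$, so $\mathbf W''\ne\mathbf W$. The same independence argument gives
$$\mu_i(do(\mathbf W=\mathbf x))=\mathbb E\big[f_{D_i}(\partial D_i)\mid do(\mathbf W=\mathbf x)\big]\quad\text{for all }i.$$
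Hence intervening on $\mathbf W''$, with values drawn from their law under $do(\mathbf W=\mathbf x)$, matches all the means. This extends to randomized $\mathbf x$ by linearity, so $\mathbf W$ is not a PPOMIS.

Now suppose $\mathbf W$ satisfies the condition. Apply Lemma 2 with $\Omega=\{0,1\}$ and all natural payloads equal to $0$. Use local factors $g_v$ indicating that every parent of $v$ in $\mathbf W$ has payload $1$. Setting the payloads of $\mathbf W$ to $1$ makes every mean equal to $1$.

If an intervention on an MIS $\mathbf W'$ does the same, then every $E_j$ is closed, and so $E_j=S_j$. The indicators then force $\mathbf W\subseteq\mathbf W'$. Thus the two sets have the same cones, and $\mathbf W'=\mathbf W$. Since means are at most $1$, randomizing on another MIS does not help. This proves (a).

For (b), induct on $\sum_i|S_i(\mathbf W)|$. Restricting an intervention to $\bigcup_i\partial S_i(\mathbf W)$ preserves its cones and its means. If the resulting MIS is not a PPOMIS, the argument above expresses its mean vector as a mixture of interventions with a smaller sum. ∎

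### A.3 Proof of Theorem 1

We first identify the PPOMISs by Lemma 1. If a PPOMIS $\mathbf W$ contains $X$ or some $Z_j$, taking $\mathbf W'=\mathbf W\cup\{Z_m\}$ shows that $\mathbf W$ is $\{X,Z_m\}$ or $\{Z_m\}$. Otherwise, adding all the $A_j$ shows that $\mathbf W=\{A_1,\dots,A_m\}$.

All three sets satisfy the condition. For $\{X,Z_m\}$ both cones are singletons. For the other two, closedness in the first cone keeps $X$ free. Then $X\in S_2(\mathbf W')$, and the only closed subset of the second cone that contains $X$ is the whole cone.

**(a)** Use the model of Section 3 with uniform $s$, reading values modulo $2$. Let $P_0$ be given by the model in which $Z_m$ is a fresh fair bit. An intervention avoiding $Z_1,\dots,Z_{m-1}$ has law $P_0(a)$ unless it results in $A=s$.

For any intervention, total reward above $3/2$ requires $X$ to be free. It then requires every $Z_j$ to be free and $A=s$, in which case the total is $2$. Lemma 3 therefore applies with $\alpha=2^{-m}$ and $\beta=1$.

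For regret, couple the real run with a run against $P_0$ until $A=s$ first occurs. If $T\le2^{m-1}$, then with probability at least $1/2$ it never occurs. In that case every round loses at least $1/2$.

**(b)** There are five cones, four of which have at most two vertices. For the large one, release $Y_2,Z_m,\dots,Z_1,X$ in this order. These prefixes are its only nonempty closed sets. Every step has $|I|+|O|\le3$, and the same holds for the small cones. Since $\ell\le|O|$, we get $\omega_{\mathbf X}\le3$, $w=3$ and $L=O(m)$. Apply Theorems 2(a) and 3. ∎

### A.4 Proof of Theorem 2(a)

For each $S\in\mathcal S$, start at $\emptyset$ and repeatedly choose an admissible extension of cost at most $\omega$. This reaches $S$ in at most $n$ steps. Fix a step $D\subsetneq D'$ and a value $u$. Write $F(o,r)=f_D(o,u,r)$ and $\rho=K^{\ell(D,D')}$.

*Step 1: $F$ has rank at most $\rho$.* This is immediate for $D=\emptyset$. Otherwise, distinct c-components of $\mathcal G[D]$ have disjoint exogenous variables. Hence $f_D$ is a sum, over values of $D\setminus\{Y\}$, of a product with one factor for each c-component $C$ (the factorization of Tian and Pearl, 2002). That factor is the probability that the equations of $C$ produce the specified values, with $Y=1$. It depends only on the values of $C\cup\mathsf{pa}(C)$.

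By Menger's theorem, some set $\mathbf Z$ of $\ell$ vertices separates $O$ from $R$ in $H_D-I$. The arguments of each factor outside $I\cup\mathbf Z$ form a clique. So either all or none of them are reachable from $O\setminus\mathbf Z$ in $H_D-I-\mathbf Z$. Fixing the values $\mathbf z$ of $\mathbf Z$ splits the sum, giving
$$F(o,r)=\sum_{\mathbf z}F_1(o,\mathbf z)F_2(\mathbf z,r).$$
If $\mathbf Z$ meets $O$ or $R$, the two factors include the indicators that $\mathbf z$ agrees with $o$ or $r$. There are $\rho$ terms.

*Step 2: learning from $\rho$ columns.* We use barycentric spanners (Awerbuch and Kleinberg, 2008) stage by stage, as Mahajan et al. (2023) and Liu and Moitra (2024) do for hidden Markov models.

Suppose $f_D$ is known within $\eta$ everywhere. Choose $\widetilde F$ of rank at most $\rho$ within $\eta$ of the estimate of $F$. Then $\widetilde F$ is within $2\eta$ of $F$. Choose a column basis $r_1,r_2,\dots$ of $\widetilde F$ of maximum volume. By Cramer's rule,
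$$\widetilde F(\cdot,r)=\sum_j\alpha_j(r)\widetilde F(\cdot,r_j),\qquad|\alpha_j(r)|\le1.$$
Since $Q(\cdot\mid u)$ is a probability vector, (1) gives
$$\Big|f_{D'}(u,r)-\sum_j\alpha_j(r)f_{D'}(u,r_j)\Big|\le2\eta(1+\rho).$$
Estimate each $f_{D'}(u,r_j)$ within $\eta$ by repeating $do(I=u,R=r_j)$. This determines $f_{D'}(u,\cdot)$ within $5\rho\eta$. Over all $u$, the step uses at most $K^{|I|}\rho\le K^\omega$ distinct interventions.

Start with $\eta=\varepsilon(5K^\omega)^{-n}$ and multiply it by $5K^\omega$ after each step. By Hoeffding's inequality and a union bound, finitely many repetitions make all estimates accurate with probability $1-\delta$. If no $\widetilde F$ exists, an estimate has already failed, and the learner stops. ∎

### A.5 Proof of Theorem 2(b) and Corollary 1

Choose a PPOMIS $\mathbf W$, a cone $S=S_i(\mathbf W)$ and an admissible closed $D\subsetneq S$ all of whose admissible extensions cost at least $\omega$. Write
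$$F^\circ=F\setminus\{Y_i\},\qquad\Sigma=S\setminus D,\qquad\Gamma=\Sigma^\circ\cup\partial S.$$
The mechanisms in $D$ will not depend on the secret, and those in $\Sigma$ will.

Let $q$ be the largest power of two with $2^{dn}q^2\le K$, and take $K$ large enough that $q>n2^n$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For uniform $z$, we have $\mathbb E\,\chi(zx)=\mathbb 1\{x=0\}$.

*Step 1: one matrix for all cuts.* Consider matrices $M$ over $\mathbb F_q$ with rows $S^\circ$ and columns $D^\circ\cup\Gamma$. We allow $M_{vv'}\ne0$ only if $v,v'\in C\cup\mathsf{pa}(C)$ for some c-component $C$ of $\mathcal G[D]$, where $v=v'$ is permitted. We claim that $M$ can be chosen so that:

- **(M1)** $M[F^\circ,F^\circ]$ is invertible for every closed $F\subseteq D$;
- **(M2)** $\operatorname{rank}M[D^\circ\cup B^\circ,\ D^\circ\cup R]\ge|D^\circ|+\ell(D,D')$ for every closed $D'\supsetneq D$.

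This uses the classical link between disjoint paths and generic rank (Lindström, 1973). Treat the allowed entries as independent indeterminates. The determinant in (M1) contains the diagonal monomial.

For (M2), take $\ell$ disjoint paths from $O$ to $R$, shortened so that their interiors lie in $D^\circ$. Match each nonfinal path vertex to its successor, and every other vertex of $D^\circ$ to itself. This gives a monomial of a minor of the required size.

We thus have at most $2^n$ nonzero polynomials, each of degree at most $n$. Their product has degree less than $q$, so it is nonzero at some point. Fix such an $M$.

*Step 2: the model.* Draw the secret $t^*$ uniformly from $\mathbb F_q^\Gamma$. By (M1), it extends uniquely to $D^\circ$ so that $(Mt^*)_v=0$ for all $v\in D^\circ$. For $v\in\Sigma^\circ$, put $s_v=(Mt^*)_v$.

Apply Lemma 2 with payloads $(z_v,t_v)\in\mathbb F_q^2$, distributed as follows.

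- On $D^\circ$, the payload is uniform.
- On $\Sigma^\circ$, $z_v$ is uniform and $t_v=t_v^*$.
- Elsewhere, the payload is $(0,0)$.

For rewards other than $Y_i$, use local factors equal to $1$. For $Y_i$, assign each allowed entry of $M$ to one component that allows it. For $C\subseteq D$, put
$$g_{i,C}=\chi\Big(\sum_{(v,v')\text{ assigned to }C}M_{vv'}z_vt_{v'}\Big).$$
For $v\in\Sigma$, whose parents all lie in $\Gamma$, use the local factor
$$g_v=\mathbb 1\{t_{v'}=t^*_{v'}\text{ for all }v'\in\mathsf{pa}(v)\}\ \chi(s_vz_v),$$
omitting the character if $v=Y_i$.

Only the conditional law of $Y_i$ depends on the payloads. The rewards are therefore independent, and only $\mu_i$ can depend on the secret.

*Step 3: every intervention is unlikely to be informative.* Fix an intervention $a$ within $\mathbf P$, and write $E=E_i$. If $E$ is not closed, then $\mu_i(a)=1/2$.

The payloads on $\partial E$ are constants determined by $a$, since each such vertex is intervened on or belongs to $\mathbf W$. So if $E\subseteq D$ is closed, $\mu_i(a)$ does not depend on $t^*$.

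In the remaining case, $E$ is closed and $B=E\setminus D\ne\emptyset$. Then $D'=D\cup E$ is an admissible extension of $D$, and $I\subseteq\partial E$. We show that
$$\Pr_{t^*}[\mu_i(a)\ne1/2]\le q^{-|I|-\ell(D,D')}\le q^{-\omega}.\tag{2}$$

Let $v\in E^\circ$. Since $E$ is closed, it contains every component $C\subseteq D$ with $v\in C\cup\mathsf{pa}(C)$. The coefficient of $z_v$ in the total character is therefore $(Mt)_v$ if $v\in D$, and $(Mt)_v+s_v$ if $v\in B$. These $z_v$ are independent and uniform. Hence $\mu_i(a)\ne1/2$ requires $t_I=t_I^*$ and, for some value of $t_{(E\cap D)^\circ}$,
$$(Mt)_v=0\quad(v\in(E\cap D)^\circ),\qquad(Mt)_v=s_v\quad(v\in B^\circ).\tag{3}$$

These equations involve only coordinates of $t$ in $E\cup\partial E$, and $t_{B^\circ}=t^*_{B^\circ}$. By (M1), the first group determines $t_{(E\cap D)^\circ}$ from $a$ and $t^*_{B^\circ}$. The second group then requires $s_{B^\circ}$ to equal a vector determined by $a$ and $t^*_{B^\circ}$.

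On the other hand, $s_{B^\circ}=\widetilde Mt^*_\Gamma$ for the Schur complement
$$\widetilde M=M[B^\circ,\Gamma]-M[B^\circ,D^\circ]\,M[D^\circ,D^\circ]^{-1}M[D^\circ,\Gamma].$$
By (M2), the columns of $\widetilde M$ indexed by $R$ have rank at least $\ell$. The set $R$ is disjoint from $B\cup I$. Conditionally on $t^*_{\Gamma\setminus R}$, the required value of $s_{B^\circ}$ thus has probability at most $q^{-\ell}$. The event $t_I=t_I^*$ has probability $q^{-|I|}$. This proves (2).

Define $P_0(a)$ by making $Y_i$ a fair bit in this last case, and by the actual law in the other cases. Condition 1 of Lemma 3 holds with $\alpha=q^{-\omega}$.

*Step 4: the optimum cannot be reached without the secret.* Intervene on $\mathbf W$ with $t_{\partial S}=t^*_{\partial S}$. Then $E_j=S_j$ for all $j$, and (3) holds exactly when $t_{D^\circ}=t^*_{D^\circ}$. The total reward is $d-\frac12+\frac\beta2$, where
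$$\beta=q^{-|D^\circ|}\prod_{C\subseteq D}\lambda_C>0.$$
This is condition 2.

If any intervention has total reward above $d-\frac12$, then all its means exceed $1/2$. Every $E_j$ is then closed, and Lemma 1(a) gives $E_i=S$. The proof of (2) applies with $D'=S$, which gives condition 3.

Lemma 3 now yields $N+2\ge\frac23q^\omega$ for $\varepsilon_0=\beta/4$. Since $q\ge\frac12(K/2^{dn})^{1/2}$, the first bound follows.

*Step 5: constant accuracy.* Choose $S$ and $D$ to attain $\omega^0$ instead. Use only the payloads $t_v$, over an alphabet of size $q=\lfloor K/2^{dn}\rfloor$. Omit all characters and use local factors $1$ on $D$. The indicators alone give (2) with $q^{-|I|}\le q^{-\omega^0}$, and now $\beta=1$. Lemma 3 gives the second bound. ∎

*Proof of Corollary 1.* Let $d=1$, let $\mathbf W$ be a PPOMIS, and let $D\neq\emptyset$ be closed in $S=S_1(\mathbf W)$. The set $\mathbf W\cup\partial D$ has cone $D$, so Lemma 1(a) gives $D=S$. The only step is therefore $\emptyset\subsetneq S$, and its cost is $|\partial S|=|\mathbf W|$. The minimal space has at most $2^nK^p$ arms, which matches Theorem 2(b). ∎

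### A.6 Proof of Theorem 3

The proof combines a Bellman-error decomposition (Jiang et al., 2017) with the determinant argument for the eluder dimension (Russo and Van Roy, 2013).

Put $\gamma=\varepsilon/(2n)$. Let $J$ be the least positive integer with $2^J>1+4K^wJ/\gamma^2$, so that $J=O(\log(K^w/\gamma))$. Set $\eta^2=\gamma^2/(32K^wJ)$, and cap the loop at $LK^wJ$ iterations.

Each iteration makes at most $4nK^w$ estimates. With $O(\eta^{-2}\log(nLK^wJ/\delta))$ fresh samples for each, all are accurate with probability $1-\delta$. The total is the stated sample bound. Assume from now on that all estimates are accurate.

By (1), every test satisfies $g=\langle Q(\cdot\mid u),\phi\rangle$. Hence the true candidate $Q$ is never removed, and the output is $\varepsilon$-accurate if the loop ends before the cap. Moreover, every surviving $\vartheta$ satisfies
$$|\langle Q(\cdot\mid u)-\vartheta(\cdot\mid u),\phi\rangle|\le4\eta\tag{4}$$
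for all earlier tests $\phi$ of the same cell.

In each iteration, one of the two chosen candidates, say $\vartheta$, errs by more than $\varepsilon/2$ at $(S,\mathbf x)$. Along its simulated run,
$$f_S(\mathbf x)-f_S^\vartheta(\mathbf x)=\sum_{j=1}^\tau\mathbb E\big[f_{D_j}(\mathbf x_j)-f_{D_{j-1}}(\mathbf x_{j-1})\big]=\sum_{j=1}^\tau\mathbb E_u\langle Q(\cdot\mid u)-\vartheta(\cdot\mid u),\phi_{j,u}\rangle.$$
Since $\tau\le n$, some test of this iteration has an inner product exceeding $\gamma$ in absolute value. Charge the iteration to that test's cell.

Suppose a cell with $h\le K^w$ output values is charged $hJ$ times. Let $\phi_t$ and $\Delta_t=Q(\cdot\mid u)-\vartheta_t(\cdot\mid u)$ belong to its $t$th charge, and put
$$V_t=\frac{\gamma^2}4\,\mathrm{Id}+\sum_{s<t}\phi_s\phi_s^\top.$$
Since $\|\Delta_t\|_2^2\le2$, (4) gives $\Delta_t^\top V_t\Delta_t\le\gamma^2/2+16\eta^2hJ\le\gamma^2$. By Cauchy–Schwarz, $\phi_t^\top V_t^{-1}\phi_t>1$, and so $\det V_{t+1}>2\det V_t$.

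Since $\|\phi_t\|_2^2\le h$, the arithmetic–geometric mean inequality for the eigenvalues gives
$$2^{hJ}\le\frac{\det V_{hJ+1}}{\det V_1}\le\left(1+\frac{4hJ}{\gamma^2}\right)^h.$$
This contradicts the choice of $J$. The values of $h$ sum to at most $LK^w$ over all cells, so the loop ends before the cap. ∎

### A.7 Proof of Theorem 4

Feasibility implies $\|\mathbf b\|_1\le\mathbf 1^\top\mathbf A\mathbf 1$, so each round loses at most $\Lambda$. By Lemma 1(b), we may take $\pi^\star$ to be supported on PPOMIS arms.

We use the optimistic program of Elahi et al. (2026). Suppose $U_i(a)\ge\mu_i(a)$ for all $i$ and $a$, and let $\pi$ solve the constrained program with $U$ in place of $\boldsymbol\mu$. All coefficients are nonnegative, so $\pi^\star$ is feasible for this program. The loss of $\pi$ is therefore at most
$$\sum_i\big(c_i+(\mathbf 1^\top\mathbf A)_i\big)\,\mathbb E_{a\sim\pi}[U_i(a)-\mu_i(a)].\tag{5}$$

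**(a)** Pool the observations of $Y_i$ over all arms with the same cone $S$ and the same values on $\partial S$. There are $N\le|\mathcal S|K^\kappa$ pools. For a pool with $j\ge1$ observations, let $U$ be its empirical mean plus $\sqrt{\log(2NT^2)/(2j)}$. For an empty pool, let $U=1$. In each round, solve the optimistic program and sample an arm from its solution, playing any PPOMIS arm if it is infeasible.

With probability at least $1-1/T$, in all rounds,
$$0\le U_i(a)-\mu_i(a)\le\sqrt{2\log(2NT^2)/\max\{1,j\}}.$$
For each $i$, the sum of $\max\{1,j\}^{-1/2}$ over the arms played is at most $3\sqrt{NT}$, by Cauchy–Schwarz. Summing (5) and taking expectations proves (a).

**(b)** Run Algorithm 1 with $\delta=1/T$, and then play the solution of the program with $U=\hat{\boldsymbol\mu}+\varepsilon$. By (5) and Theorem 3, the expected regret is at most
$$\Lambda\big(\widetilde O(n^3LK^{3w}/\varepsilon^2)+2\varepsilon T+1\big).$$
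Take $\varepsilon=(n^3LK^{3w}/T)^{1/3}$. If this exceeds $1$, the bound $\Lambda T$ suffices.

**(c)** We combine Lemma 2 with the revealing-action argument from partial monitoring (Cesa-Bianchi et al., 2006). Choose a PPOMIS $\mathbf W$ and $S=S_i(\mathbf W)$ with $|\partial S|=\kappa$. Use payloads in $[q]$, constant unless intervened on, and a secret $t^*\in[q]^{\partial S}$.

For the reward $Y_i$, let $g_v$ indicate that the payloads of $\mathsf{pa}(v)\cap\partial S$ agree with $t^*$, and multiply $g_{Y_i}$ by
$$\gamma=\tfrac14\min\{T^{-1/3},\sqrt{q^\kappa/T}\}.$$
For the other rewards use local factors $1$. Let $\mathcal M_0$ be the model with $\gamma$ replaced by $0$. In it $Y_i$ is always a fair bit, and the reward laws do not depend on $t^*$.

Call an intervention a *probe* if $E_i$ is a proper closed subset of $S$. Call it a *hit* if $E_i=S$ and the payloads on $\partial S$ equal $t^*$. Only probes and hits have different laws in $\mathcal M_0$ and $\mathcal M_{t^*}$. Each has Kullback–Leibler divergence at most $-\frac12\log(1-\gamma^2)\le\gamma^2$.

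By Lemma 1(a), a probe leaves some other reward with mean $1/2$, so it loses at least $1/2$ in $\mathcal M_0$. If the expected number of probes in $\mathcal M_0$ is at least $T^{2/3}$, we are done.

Otherwise, choose $t^*$ whose expected number of hits in $\mathcal M_0$ is at most $T/q^\kappa\le T/2$. The divergence between the two runs is at most
$$\gamma^2\left(T^{2/3}+T/q^\kappa\right)\le1/8.$$
By Pinsker's inequality, the expected number of hits in $\mathcal M_{t^*}$ is at most $3T/4$.

In $\mathcal M_{t^*}$, the optimum is at least $d-\frac12+\frac\gamma2$. As in Step 4 of Appendix A.5, every intervention that is not a hit has total reward at most $d-\frac12$. The expected regret is therefore at least $\gamma T/8$, which is the stated bound. ∎
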